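# THE STALENESS CLOCK: OPTIMAL STRONGLY CONVEX VERTICAL FEDERATED LEARNING ON EVERY IN-ORDER LATENCY TRACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asynchronous Vertical Federated Learning (VFL) systems hide network latency with pipelines, local updates and parallel workers. However, their analyses do not say how much latency can be hidden. We answer this question for smooth, strongly convex objectives accessed through exact partial gradients. Each party has its own condition number, at least 2. Latencies may vary arbitrarily, provided that replies arrive in order and the delays are fixed independently of the run. We associate with each latency trace an explicit **staleness clock** $\varphi_T$ and prove that the dimension-free minimax error at time $T$ lies between $c\,e^{-C\varphi_T}$ and $3e^{-c\varphi_T}$, for universal constants $c,C>0$. One randomized algorithm attains the upper bound without knowing the trace, with only one request in flight per party. The lower bound holds for all randomized algorithms with bounded queries, even if they know the trace and use arbitrarily deep pipelines.

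## 1 INTRODUCTION

In VFL, parties holding different features of the same examples train one model by exchanging embeddings and gradients. Over a wide-area network, an exchange can take much longer than an update. Its duration also differs between parties and changes during training.

Current systems keep computing while messages travel (Chen et al., 2020; Wang et al., 2025). OrbiVFL (Anonymous, 2027) runs several workers per party, allows each worker $D$ outstanding batches, and fills the waiting time with $Q$ local updates. It reports large savings in training time. Its convergence bound, however, needs a learning rate of at most $1/(4LQ)$, so the guaranteed contraction per exchange does not improve with $Q$. This leaves the underlying question open: *given the latencies that actually occur, how accurate can the model be at time $T$?*

An answer faces two challenges. (i) An algorithm must choose its momentum before it knows how late the pending replies will be. (ii) Delays at different time scales interact. A lower bound that follows a single chain of dependent messages misses this interaction and is not tight.

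We resolve both for smooth, strongly convex objectives with exact partial gradients and in-order replies. The main idea is to measure staleness in units of optimization progress. A party with condition number $\kappa_k$ and staleness $d_k$ occupies a rectangle of width $\kappa_k$ and height $d_k^2$. Training can advance as fast as is compatible with keeping the **area of the union** of these rectangles bounded. Our contributions are as follows:

- We define the resulting staleness clock and give an accelerated algorithm whose error decays exponentially in it (Theorem 1). The algorithm knows the curvature constants but nothing about future delays, and it keeps one request in flight per party.
- We prove a lower bound **on each individual trace** that matches up to a universal constant in the exponent (Theorem 2). It holds in high dimension for randomized algorithms with bounded queries. The constant is independent of the number of parties, their conditioning and their delays.
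- We derive consequences for system design in this model (Section 5). In particular, deeper pipelines and additional workers improve the optimal exponent by at most a constant factor on every trace.

## 2 RELATED WORK

**VFL and communication.** VAFL (Chen et al., 2020), BS-VFL (Wang et al., 2025) and OrbiVFL study particular asynchronous schemes. Beznosikov et al. (2026) treat convex VFL through a saddle-point formulation. We know of no earlier result that determines the best possible rate for each latency trace.

**Asynchronous optimization.** Arjevani et al. (2020) prove lower bounds for one fixed delay, and Gürbüzbalaban et al. (2026) study accelerated momentum methods under such a delay. A2BCD (Hannah et al., 2018) accelerates randomized block updates when delays are not too large. Tyurin (2025) obtains tight time complexities under arbitrary computation speeds when workers return stochastic gradients for the whole model. Wu et al. (2022) bound the sum of step sizes over the current delay window. That rule is the non-accelerated ancestor of our clock.

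**Blocks with different conditioning.** Accelerated coordinate descent (Allen-Zhu et al., 2016; Nesterov & Stich, 2017) and the two-block method of Kovalev et al. (2022) query block $k$ about $\sqrt{\kappa_k}\log(1/\varepsilon)$ times. They choose their own query order and have no delays. Zhang & Jaillet (2025) update dual blocks at different known periodic rates and mix iterates from several lags, an idea we also use.

**Proof techniques.** Our potential function is Nesterov's (2018). Predicting missing gradients comes from optimistic online learning (Cutkosky, 2019; Flaspohler et al., 2021). Our cubic energy is a discrete Wolff energy (Hedberg & Wolff, 1983). The treatment of randomized algorithms adapts the flattened losses and random embeddings of Woodworth & Srebro (2016).

## 3 BACKGROUND

Party $k\in\{1,\dots,K\}$ owns one block of the parameter vector $\theta$. The active party counts as one of these parties. We assume that, for all $\theta$ and $v$,

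$$
\sum_k\frac{\mu_k}{2}\|v_k\|^2\le F(\theta+v)-F(\theta)-\langle\nabla F(\theta),v\rangle\le\sum_k\frac{L_k}{2}\|v_k\|^2, \tag{1}
$$

where $\mu_k>0$ and $\kappa_k=L_k/\mu_k\ge2$. After rescaling the blocks, $L_k=1$ and $\mu_k=1/\kappa_k$. Write $\|v\|_\mu^2=\sum_k\mu_k\|v_k\|^2$. Let $\theta^\star$ be the minimizer, $F^\star=F(\theta^\star)$ and $\Delta=F(0)-F^\star$.

Time consists of ticks $t=1,2,\dots$, which may be arbitrarily fine. A *request* to party $k$ names a point $\theta$, and its *reply* is $\nabla_kF(\theta)$. A request sent at tick $s$ is answered at tick $r_k(s)>s$, and the reply can be used at that tick.

The functions $r_k$ form the *latency trace*. They are fixed independently of the run and are nondecreasing, so sending later never yields an earlier reply. Let

$$s_k(t)=\max\{s\ge1:r_k(s)\le t\},\qquad\max\emptyset=0.$$

An algorithm has *bounded queries* if the number of its requests up to tick $T$, their norms and the norm of its output are bounded independently of the dimension. The bounds may depend on $T$, the trace and the $\kappa_k$. Throughout, $c$ and $C$ denote positive universal constants.

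## 4 METHOD

### 4.1 The Staleness Clock

For $d\in[0,\infty)^K$, define

$$\mathcal A(d)=\operatorname{area}\Big(\bigcup_k\,[0,\kappa_k]\times[0,d_k^2]\Big).$$

Set $\varphi_0=0$, and let $\varphi_t\ge\varphi_{t-1}$ solve

$$
\mathcal A\big((\varphi_t-\varphi_{s_k(t)})_{k\le K}\big)=1. \tag{2}
$$

The left side is at most 1 when $\varphi_t=\varphi_{t-1}$, and it increases strictly and continuously to infinity. Hence the solution exists and is unique. For one party with constant latency $\tau$, we get $\varphi_T=\lceil T/\tau\rceil/\sqrt\kappa$, which is Nesterov's rate per round trip.

### 4.2 Asynchronous Design

**Backlogs and jobs.** The algorithm keeps its own clock $\omega_t$. A position $x\in(\omega_{s-1},\omega_s]$ belongs to tick $[x]=s$, and $[x]=0$ for $x\le0$. Party $k$ has accounted for the gradients along the trajectory up to position $b_k$. Its *backlog* is $d_k=\omega_t-b_k$.

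A *job* estimates the gradients on the oldest third of the backlog, using two consecutive requests. The estimates are stored in a vector-valued measure $\Gamma_k$. A function $h_k$ stores the values used to predict the remaining gradients.

**Mixing.** At each tick, the state is pulled slightly toward earlier states. Convexity then yields a gain that pays for prediction errors. For a clock increment $\alpha$, define

$$
m(\ell)=e^{-\ell}\max_k\kappa_k\min\{1,(3d_k/\ell)^3\},\qquad
w_s=20\alpha\int_\alpha^\infty m(\ell)\,\mathbf 1\{[\omega_t-\ell]=s\}\,d\ell \tag{3}
$$

for $0\le s<t$. Then increase $w_{t-1}$ so that the weights sum to 1. Appendix B shows that this is possible.

**Algorithm 1** Clocked acceleration

**Input:** $\kappa_1,\dots,\kappa_K$ and $\delta=10^{-3}$. Initialize $\theta_0,q_0,\omega_0,b_k,\Gamma_k$ and the functions $\beta_0,h_k$ to zero.

**for** $t=1,2,\dots$ **do**

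1. **Receive.** Suppose party $k$ completes a job with segment $E=(b_k,b_k+a]$, positions $X,X'$ and replies $G,G'$. Add to $\Gamma_k$ the density $G'$ on $E$ and the point mass $a(G-G')$ at $X$. Set $h_k=G'$ on $E$ and increase $b_k$ by $a$.
2. **Advance.** Choose $\omega_t\ge\omega_{t-1}$ so that $d_k=\omega_t-b_k$ satisfies $\mathcal A(d)=\delta$. Put $\alpha=\omega_t-\omega_{t-1}$.
3. **Mix.** Set $(\bar\theta,\bar q,\bar\beta)=\sum_{s<t}w_s(\theta_s,q_s,\beta_s)$.
4. **Update.** Set $z_k=\bar q_k-\kappa_k\big(\int\bar\beta\,d\Gamma_k+2\int_{b_k-d_k}^{b_k}h_k\big)$ and
$$\theta_t=\frac{\bar\theta+\alpha z}{1+\alpha},\qquad q_t=\frac{\bar q+\alpha\theta_t}{1+\alpha},\qquad \beta_t=\frac{\bar\beta+\mathbf 1_{(\omega_{t-1},\omega_t]}}{1+\alpha}.$$
5. **Dispatch.** For each party without a job, draw $X,X'$ independently and uniformly from $E=(b_k,b_k+d_k/3]$. Request its gradient at $\theta_{[X]}$. When that reply arrives, request its gradient at $\theta_{[X']}$.

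Every vector in block $k$ is a known linear combination of party $k$'s replies. With linear bottom models and a ridge penalty, the server can therefore apply these combinations to embeddings. Only embeddings, embedding gradients and scalar coefficients then cross the network.

### 4.3 Convergence Analysis

**Theorem 1.** *For every objective satisfying (1), every latency trace and every $T$, Algorithm 1 satisfies*

$$\mathbb E[F(\theta_T)-F^\star]\le3\Delta\,e^{-c\varphi_T}.$$

**Theorem 2.** *Fix $\kappa_1,\dots,\kappa_K\ge2$, a latency trace, a horizon $T$ and a randomized algorithm with bounded queries. The algorithm may know the trace and keep any number of requests in flight. In sufficiently high dimension, there is an objective satisfying (1), with $\Delta\le1$, on which the output $\hat\theta$ at tick $T$ obeys*

$$\mathbb E[F(\hat\theta)-F^\star]\ge c\,e^{-C\varphi_T}.$$

*This objective has linear bottom models and a ridge penalty. The bound holds even if the embeddings of every requested point are revealed immediately.*

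Algorithm 1 has bounded queries when $\Delta\le1$, because its coefficients do not depend on the dimension. The two theorems therefore concern the same class of algorithms. The upper bound also tolerates mini-batch noise.

**Proposition 3.** *Let replies from party $k$ carry fresh, conditionally unbiased noise of variance at most $\sigma_k^2$. In Step 2, allow any deterministic nondecreasing clock with $\omega_1>0$ and $\mathcal A(d)\le\delta$. With $\eta_k=\max_{t\le T}d_k(t)$,*

$$\mathbb E[F(\theta_T)-F^\star]\le3\Delta e^{-\omega_T/2}+40\sum_k\eta_k\sigma_k^2/\mu_k.$$

Appendix A shows that $\omega_T\ge c\varphi_T$ for Algorithm 1, and Appendix B proves Proposition 3. Together they give Theorem 1. Appendix C proves Theorem 2.

## 5 IMPLICATIONS FOR SYSTEM DESIGN

**Pipelines, workers and local steps.** Theorem 2 permits any pipeline depth and any number of workers, while Theorem 1 uses one request at a time. For a given trace and exact gradients, these resources therefore improve the optimal exponent by at most a constant factor. Theorem 2 also covers passive local steps with a cached embedding gradient. For a linear bottom model, such steps only reuse a reply already received.

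**When asynchrony helps.** Suppose all $\kappa_k$ equal $\kappa$. Then (2) becomes $\varphi_t=\varphi_{\min_ks_k(t)}+\kappa^{-1/2}$. Thus $\sqrt\kappa\,\varphi_T-1$ is exactly the number of synchronous rounds completed by tick $T$. Synchronous acceleration is then optimal on every trace, up to constants. A worst-case benefit from asynchrony requires unequal conditioning.

**When latency can be hidden.** For constant latencies $\tau_k$, put $S=\sqrt{\mathcal A(\tau)}$. Appendix A shows that

$$cT/S\le\varphi_T\le2+CT/S. \tag{4}$$

The optimal time to reach a small relative error $\varepsilon$ is therefore $\Theta(S\log(1/\varepsilon))$.

Suppose the active party replies in one tick and has condition number $\kappa_{\rm a}$. Suppose the passive parties need $Q$ ticks and have condition number $\kappa_{\rm p}\le\kappa_{\rm a}$. Then $S^2=\kappa_{\rm a}+\kappa_{\rm p}(Q^2-1)$. Latency costs only a constant factor exactly when $Q=O(\sqrt{\kappa_{\rm a}/\kappa_{\rm p}})$.

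**Interaction between time scales.** Take $\tau_k=2^k$ and $\kappa_k=2\cdot4^{K-k}$. Each party alone has time constant $\tau_k\sqrt{\kappa_k}=\sqrt2\cdot2^K$, whereas $S=\Theta(\sqrt K\,2^K)$. The joint problem is harder than every individual one by an unbounded factor. Synchronous Nesterov acceleration has the much larger time constant $\Theta(4^K)$.

**Mini-batch noise.** Suppose latencies are at most known values $\tau_k$. The clock $\omega_t=\lambda t$ gives $d_k\le8\lambda\tau_k$ (Appendix A), so it is allowed whenever $0<\lambda\le1/(256S)$. Proposition 3 then bounds the error by

$$3\Delta e^{-\lambda T/2}+320\lambda\sum_k\tau_k\sigma_k^2/\mu_k.$$

Here extra workers do help, since averaging their batches reduces $\sigma_k^2$.

## 6 CONCLUSION

For smooth, strongly convex VFL with exact partial gradients, the staleness clock determines the optimal convergence exponent on every in-order trace, up to universal constants. One online algorithm attains it with a single request in flight per party.

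The constants are large, and Algorithm 1 stores its past states. We prove no matching lower bound for noisy gradients. The results do not cover nonconvex models or parties that use their features beyond gradient evaluations, for example through local linear solves.

## A COMPARING CLOCKS

**Cells.** Let $n(k)=\lfloor\log_4\kappa_k\rfloor$ and $n_{\max}=\max_kn(k)$. An interval of ticks $I=[I^-,I^+]$ is *$n$-stale* if $s_k(I^+)<I^-$ for some party with $\kappa_k\ge4^n$. For $n\le n_{\max}$, single ticks are $n$-stale, as are subintervals of $n$-stale intervals. Every $(n+1)$-stale interval is $n$-stale.

Start with the partition of $[1,T]$ into single ticks. For $n=n_{\max},\dots,0$, scan the current partition from left to right, merging consecutive parts for as long as their union is $n$-stale. The resulting intervals are the *cells* of level $n$, and we set $\kappa_I=4^n$ for them. Cells at different levels count as distinct. They form a forest whose roots have level 0.

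The union of two consecutive level-$n$ cells is not $n$-stale. Hence **an $n$-stale interval meets at most three cells of level $n$.**

**Energy.** A *clock* is a nondecreasing sequence $\nu$ with $\nu_0=0$. Define

$$\nu(I)=\nu_{I^+}-\nu_{I^--1},\qquad\mathcal E(\nu)=\sum_I\kappa_I\nu(I)^3,\qquad d^\nu_k(t)=\nu_t-\nu_{s_k(t)}.$$

**Lemma 4.** *Let $\nu,\omega$ be clocks. Let $d(t)$ be either $d^\omega(t)$ or the backlog vector of Algorithm 1 run with clock $\omega$.*

*(a) If $\mathcal A(d(t))\le\delta'$ for all $t\le T$, then $\mathcal E(\omega)\le4\delta'\omega_T$.*

*(b) $\sum_{t\le T}(\nu_t-\nu_{t-1})\mathcal A(d(t))\le2304\,\mathcal E(\nu)^{1/3}\mathcal E(\omega)^{2/3}$.*

*Proof.* **Step 1: describe the backlog.** Let $t_1>t_2>\cdots$ be the ticks up to $t$ at which party $k$ was given a job, continued by zeros. Each completed job moves $b_k$ one third of the way to the clock value at its dispatch. Therefore

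$$
b_k(t)=\sum_{j\ge2}\pi_j\omega_{t_j},\qquad\pi_j=\tfrac13(\tfrac23)^{j-2},\qquad\sum_j\pi_j=1,\qquad\sum_jj\pi_j=4. \tag{5}
$$

Since $t_2\le s_k(t)$, the backlog is at least $d_k^\omega(t)$.

**Step 2: prove (a).** Let $t$ lie in a cell $I$ of level $n$. Some party with $\kappa_k\ge4^n$ has $d_k(t)\ge\omega_t-\omega_{I^--1}$. Measuring the union of rectangles in the strips $(4^{n-1},4^n]\times\mathbb R$ gives

$$\delta'\ge\tfrac34\sum_{I\ni t}\kappa_I(\omega_t-\omega_{I^--1})^2.$$

Multiply by $\omega_t-\omega_{t-1}$ and sum over $t$. Each cell contributes an upper Riemann sum for $\int_0^{\omega(I)}x^2dx$. This gives $\delta'\omega_T\ge\mathcal E(\omega)/4$.

**Step 3: prove (b).** Each interval $[s,r_k(s)-1]$ is $n(k)$-stale, and $(t_j,t]$ is covered by at most $2j$ of them. Let $I$ be the level-$n(k)$ cell containing $t$. Write $I_{-i}$ for its $i$th predecessor at that level, with $I_0=I$ and missing cells of mass zero. By (5),

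$$d_k(t)\le M_I:=\sum_{j\ge2}\pi_j\sum_{i=0}^{6j-1}\omega(I_{-i}).$$

The same bound holds for $d_k^\omega(t)$, because $(s_k(t),t]$ is $n(k)$-stale. Since $\kappa_k<4^{n(k)+1}$, we obtain $\mathcal A(d(t))\le4\sum_{I\ni t}\kappa_IM_I^2$.

Minkowski's inequality gives $\sum_I\kappa_IM_I^3\le24^3\mathcal E(\omega)$. Applying Hölder's inequality to $4\sum_I\kappa_I\nu(I)M_I^2$ proves (b). □

**Consequences.** If $\mathcal A(d(t))=\delta'$ for all $t$, the two parts give

$$
\mathcal E(\nu)\le4\nu_T\quad\Longrightarrow\quad\nu_T\le96^3\,\omega_T/\sqrt{\delta'}. \tag{6}
$$

By (a), $\mathcal E(\varphi)\le4\varphi_T$. Taking $\nu=\varphi$ in (6) shows that the clock of Algorithm 1 satisfies $\omega_T\ge c\varphi_T$.

For constant latencies, the clock $\nu_t=t/S$ has $\mathcal A(d^\nu(t))\le1$, with equality for $t\ge\tau_{\max}$. Part (a) and (6) with $\omega=\varphi$ give the left side of (4). Part (b), with the clocks exchanged, gives $\varphi_T-\varphi_{\tau_{\max}}\le C\varphi_T^{1/3}(T/S)^{2/3}$. Since $\varphi_{\tau_{\max}}\le1$, the right side of (4) follows.

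Finally, if latencies are at most $\tau_k$, then $t-t_j\le2j\tau_k$. For $\omega_t=\lambda t$, equation (5) yields $d_k\le8\lambda\tau_k$.

## B CONVERGENCE ANALYSIS

We prove Proposition 3. The clock, weights, segments and functions $\beta_t$ are deterministic. We have $0\le\beta_t\le1$, with support in $(0,\omega_t]$. Also $\alpha\le d_k\le\eta_k$ and $\kappa_k\eta_k^2\le\delta$. Write $g_t=\nabla F(\theta_t)$ and $g(x)=g_{[x]}$.

**Step 1: bound the mixing weights.** Put $m_0(\ell)=\max\{\kappa_k:3d_k\ge\ell\}$. A change of variables gives $\int_0^\infty\ell m_0(\ell)\,d\ell=\frac92\mathcal A(d)$. Moreover, $e^\ell m(\ell)\le\int_1^\infty3u^{-4}m_0(\ell/u)\,du$. Hence

$$\int_0^\infty\ell e^\ell m(\ell)\,d\ell\le13.5\,\delta. \tag{7}$$

The weights in (3) therefore sum to at most $0.27$ before $w_{t-1}$ is increased. Since $\omega_t-\omega_{[\omega_t-\ell]}\le\ell$, equation (7) also gives

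$$
\sum_sw_s(\omega_t-\omega_s)\le\tfrac32\alpha,\qquad\sum_sw_se^{(\omega_t-\omega_s)/2}\le1+\alpha. \tag{8}
$$

The kernel $m$ is nonincreasing, and $m(\ell)\ge\kappa_k/2$ for $\ell\le3d_k$.

**Step 2: derive a one-step inequality.** Let $\Gamma_k^t$ be the measure $\Gamma_k$ at tick $t$, extended by the true density $g_k(x)$ on $(b_k,\omega_t]$. For $s\le t$, define

$$p^t_{k,s}=q_{k,s}-\kappa_k\int\beta_s\,d\Gamma_k^t,\qquad V_s^t=F(\theta_s)-F^\star+\tfrac12\|p_s^t-\theta^\star\|_\mu^2.$$

With $\bar p=\sum_sw_sp_s^t$, the point $p_t^t$ minimizes

$$\Psi(p)=\tfrac12\|p-\bar p\|_\mu^2+\alpha\langle g_t,p\rangle+\tfrac\alpha2\|p-\theta_t\|_\mu^2.$$

Thus $\frac{1+\alpha}2\|p_t^t-\theta^\star\|_\mu^2=\Psi(\theta^\star)-\min\Psi$. Dropping the last term of $\Psi$ gives

$$\min\Psi\ge\alpha\langle g_t,\bar p\rangle-\tfrac{\alpha^2}2\sum_k\kappa_k\|g_{k,t}\|^2.$$

The standard inequalities for smooth and for strongly convex functions give

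$$
\begin{aligned}
F(\theta_t)&\le F(\theta_s)+\langle g_t,\theta_t-\theta_s\rangle-\tfrac12\|g_t-g_s\|^2,\\
F(\theta_t)&\le F^\star+\langle g_t,\theta_t-\theta^\star\rangle-\tfrac12\|\theta_t-\theta^\star\|_\mu^2.
\end{aligned}
$$

Add these with weights $w_s$ and $\alpha$. Using $(1+\alpha)\theta_t=\bar\theta+\alpha z$ and convexity of the squared norm, we obtain

$$
(1+\alpha)V_t^t\le\sum_sw_sV_s^t+\sum_kP_k-\tfrac12\sum_sw_s\|g_t-g_s\|^2, \tag{9}
$$

where $P_k=\alpha\langle g_{k,t},z_k-\bar p_k\rangle+\frac12\alpha^2\kappa_k\|g_{k,t}\|^2$.

Define

$$D_k(\ell)=\mathbb E\|g_k(\omega_t-\ell)-g_{k,t}\|^2,\qquad\mathcal G=\sum_k\int_0^\infty m(\ell)D_k(\ell)\,d\ell.$$

Because $D_k=0$ on $[0,\alpha)$, the subtracted term in (9) has expectation at least $10\alpha\mathcal G$. This gain pays for all errors below.

**Step 3: bound the sampling variance.** Let $E=(e,e+a]$ be a segment of party $k$, received at tick $t_E\le T$. Let $\bar g_E$ be the mean of $g_k$ on $E$, and define

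$$v_E=\sigma_k^2+\frac1a\,\mathbb E\int_E\|g_k-\bar g_E\|^2,\qquad c_E=\kappa_ka^2v_E.$$

Identify a position $x\le\omega_t$ with its lag $\omega_t-x$. Since the mean minimizes squared distance,

$$a\,v_E\le\int_E(D_k+\sigma_k^2)\qquad\text{whenever }e+a\le\omega_t. \tag{10}$$

A job's random choices are not used in any iterate before $t_E$. Condition on all jobs received earlier, ordering ties arbitrarily. This fixes $g_k$ on $E$. For $0\le\beta\le1$, the job's error in estimating $\int_E\beta g_k$ is

$$\Big(\int_E\beta-a\beta(X)\Big)(G'-\bar g_E)+\Big(a\beta(X)(G-\bar g_E)-\int_E\beta\,(g_k-\bar g_E)\Big).$$

The two terms are conditionally centered and orthogonal. Their second moments are at most $a^2v_E/4$ and $a^2v_E$. The errors of different jobs are martingale differences, and $\beta_s$ vanishes on $E$ if $\omega_s\le e$. Therefore

$$
\mathbb EV_s^t\le\mathbb EV_s^s+\sum_{E:\,s<t_E\le t}c_E\mathbf 1\{\omega_s>e\}. \tag{11}
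$$

**Step 4: bound the prediction error.** Suppress the index $k$. We have $z-\bar p=\kappa\big(\int_b^{\omega_{t-1}}\bar\beta g-2\int_{b-d}^bh\big)$. Put

$$R=\int_b^{\omega_{t-1}}\bar\beta\,(g-g_t)-2\int_{b-d}^b(h-g_t).$$

Since $\int_b^{\omega_{t-1}}\bar\beta\le d-\alpha$, Young's and Cauchy–Schwarz inequalities give

$$P\le\alpha\kappa\big(\langle g_t,R\rangle-d\|g_t\|^2\big)\le\frac{\alpha\kappa\|R\|^2}{4d}\le\tfrac54\alpha\kappa\Big(\int_b^{\omega_t}\|g-g_t\|^2+\int_{b-d}^b\|h-g_t\|^2\Big).$$

A received segment was dispatched at clock value $e+3a\le\omega_{t-1}$. If it meets $(b-d,b]$, it therefore lies within lag $3d$. Splitting $h-g_t$ at $\bar g_E$ shows that $\mathbb E\int_E\|h-g_t\|^2\le2\int_E(D+\sigma^2)$. At positions $x\le0$, we have $h=0$ and use $\|g_t\|^2\le2\|g_0-g_t\|^2+2\|g_0\|^2$.

Set $\Sigma=\sum_k\eta_k\kappa_k\sigma_k^2$. Summing over parties gives

$$
\sum_k\mathbb EP_k\le5\alpha\mathcal G+7.5\alpha\Sigma+\iota_t,\qquad
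\iota_t=\tfrac52\alpha\sum_k\kappa_k\eta_k\|g_{k,0}\|^2\mathbf 1\{\omega_t<2\eta_k\}. \tag{12}
$$

The start-up terms satisfy $\sum_t\iota_t\le5\delta\|g_0\|^2\le10\delta\Delta$.

**Step 5: pay for the variance before it arrives.** Let $\chi_E$ equal 0 up to $e+a$, equal 1 from $e+2a$ onward, and be linear in between. Define

$$W_t=\mathbb EV_t^t+\sum_{E:\,t<t_E\le T}c_E\chi_E(\omega_t).$$

Equations (9), (11) and (12) give

$$(1+\alpha)W_t\le\sum_sw_sW_s-5\alpha\mathcal G+7.5\alpha\Sigma+\iota_t+B_1+B_2, \tag{13}$$

where

$$B_1=\sum_{t_E>t}c_E\Big((1+\alpha)\chi_E(\omega_t)-\sum_sw_s\chi_E(\omega_s)\Big),\qquad B_2=\sum_{t_E\le t}c_E\sum_{s:\,e<\omega_s<e+2a}w_s.$$

A segment contributes to $B_1$ only if it lies in $(b_k,\omega_t]$. By (8), its bracket is at most $\alpha+3\alpha/(2a)\le2\alpha/a$. Segments of one party are disjoint, so (10) gives $B_1\le4\alpha\mathcal G+2\alpha\Sigma$.

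Now consider a segment in $B_2$. Since $\omega_{t-1}\ge e+3a$, the inner sum excludes $s=t-1$. Its ticks occupy a clock interval of length at most $2a+\eta_k\le2\eta_k$, at lags of at least $\ell_1=\omega_t-e-2a\ge a$. Their total weight is thus at most $40\alpha\eta_km(\ell_1)$.

The segment itself lies at lags between $a$ and $\ell_1+2a\le3\ell_1$. There, $m\ge e^{-2a}m(\ell_1)/27\ge m(\ell_1)/54$. By (10), its contribution is at most

$$2160\,\alpha\kappa_k\eta_k\,a\int_Em\,(D_k+\sigma_k^2).$$

For the $D_k$ term, use $\kappa_k\eta_ka\le\delta/3$. For the noise term, use $a\le\ell$ and (7). This gives $B_2\le\alpha\mathcal G+30\alpha\Sigma$.

**Step 6: solve the recurrence.** Substituting into (13) yields

$$(1+\alpha)W_t\le\sum_sw_sW_s+40\alpha\Sigma+\iota_t.$$

By (8) and induction,

$$W_T\le40\Sigma+e^{-\omega_T/2}\Big(W_0+\sum_{t\le T}e^{\omega_t/2}\iota_t\Big).$$

Strong convexity gives $W_0\le2\Delta$, and $\iota_t=0$ once $\omega_t\ge2\sqrt\delta$. The bracket is therefore at most $3\Delta$. Since $\mathbb E[F(\theta_T)-F^\star]\le W_T$, Proposition 3 follows. □

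## C LOWER BOUND

We build a regression problem whose features are supported on the cells of Appendix A. Each feature belongs to a party that is stale throughout its cell. The optimal residuals form the potential of an electrical network, which we show decays by at most a factor $e^{C(\varphi_T+1)}$.

**Step 1: balance the cells.** There are lengths $\ell_I>0$, additive over children, such that

$$\sum_{I\ni t}\kappa_I\ell_I^2=1\qquad\text{for every }t\le T. \tag{14}$$

To construct them, start from $\ell_I=\kappa_I^{-1/2}$ at the leaves. Suppose the subtrees below $I$ have all path sums equal to 1. Adding $I$ makes all these sums equal to $1+\kappa_I\ell_I^2$, and rescaling the subtree restores the value 1.

Let $\Phi$ be the total length of the roots. Spreading each leaf's length over its ticks gives a clock $\nu$ with $\mathcal E(\nu)=\nu_T=\Phi$, by (14). Hence (6), with $\omega=\varphi$, yields

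$$\Phi\le C\varphi_T. \tag{15}$$

Put $w_I=\kappa_I\ell_I^2$. Define $\rho_I=1$ at roots, and $\rho_{I'}=\rho_I-w_I$ for each child $I'$ of $I$.

Descend from each root and stop at the first cell with $w_I\ge\rho_I/9$. This happens at the latest at a leaf, where $w_I=\rho_I$. Stop immediately at a *long* root, meaning one with $\ell_I>1/48$. Call the stopping cells *terminal* and discard their descendants. Finally, append a long terminal root $\{T+1\}$ of length 1.

**Step 2: define the data.** A cell $I$ has *endpoints* $I^-$ and $I^++1$. There is one example $j$ for each endpoint of a terminal cell. Its mass $M_j$ is the total length of the terminal cells with endpoint $j$, plus 1 if $j=1$.

Lay the cells in order on the real line, with lengths $\ell_I$. For a vector $v$ indexed by examples, let $\bar v$ be the step function equal to $v_{I^-}$ on each terminal cell $I$. We attach linear functionals to cells as follows.

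- A terminal cell has the functional $f(v)=\sqrt{\ell_I}\,(v_{I^-}-v_{I^++1})$.
- For a nonterminal cell $I$, take an orthonormal basis of the mean-zero functions on $I$ that are constant on its children. Each basis function $\psi$ gives $f(v)=\int\psi\bar v$.

A functional of $I$ involves only examples in $[I^-,I^++1]$. The functions $\psi$ are orthonormal across all cells, so

$$\sum_ff(v)^2\le2\sum_jM_jv_j^2+\int\bar v^2\le3\sum_jM_jv_j^2.$$

Each functional becomes a feature. Assign it to a party $k$ with $\kappa_k\ge\kappa_I$ and $s_k(I^+)<I^-$. Define the data matrix $A$ by

$$(A^\top\lambda)_f=\sqrt{\kappa_I/(12\kappa_k)}\;f(v),\qquad\lambda_j=\sqrt{M_j}\,v_j.$$

Then $\|A\|^2\le1/4$. The labels are $y_1=M_1^{-1/2}$ and $y_j=0$ otherwise.

Let $\mathcal D(v)=\frac1{12}\sum_f\kappa_If(v)^2$, and let $v$ minimize $\frac12\big(\mathcal D(v)+\sum_jM_jv_j^2\big)-v_1$. Set $x^\circ_f=\kappa_k(A^\top\lambda)_f$. The optimality condition for $v$ reads $\lambda+Ax^\circ=y$. Consequently, $x^\circ$ minimizes $\frac12\|Ax-y\|^2+\frac12\|x\|_\mu^2$.

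**Step 3: combine the conductances of all time scales.** In this step $v$ is arbitrary. Write $\operatorname{Var}_I(u)=\min_{c\in\mathbb R}\int_I(u-c)^2$ and $J_I=v_{I^-}-v_{I^++1}$. Parseval's identity gives

$$
12\,\mathcal D(v)=\sum_{I\text{ terminal}}\kappa_I\ell_IJ_I^2+\sum_{I\text{ nonterminal}}(\kappa_I-\kappa_{\operatorname{parent}(I)})\operatorname{Var}_I(\bar v), \tag{16}
$$

where the parent term is zero at roots. Each coefficient in the second sum is at least $\frac34\kappa_I$.

Define $H_I=\kappa_I\ell_IJ_I^2$ for terminal cells. For other cells, define $H_I=\kappa_I\operatorname{Var}_I(\bar v)+\sum_{I'}H_{I'}$, summing over children.

We claim the following for every cell $I$ whose root is not long. There is a continuous piecewise linear $u$ on $I$, with endpoint values $v_{I^-}$ and $v_{I^++1}$, such that

$$
H_I\ge\frac{\rho_I}{36}\int_I(u')^2+\frac{\kappa_I}2\int_I(u-\bar v)^2. \tag{17}
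$$

Drop the subscript $I$, and let $u_0$ be the linear interpolant of the endpoint values. For a terminal cell, $\rho\le9w$. Taking $u=u_0$ makes the right side at most $(\frac14+\frac16)\kappa\ell J^2$, as required.

For a nonterminal cell, join the children's functions into $u_1$. Put $X=\int((u_1-u_0)')^2$ and $Y=\int(u_1-\bar v)^2$. The induction hypothesis gives

$$H\ge\kappa\operatorname{Var}(\bar v)+\frac{\rho-w}{36}\Big(\frac{J^2}\ell+X\Big)+2\kappa Y.$$

Wirtinger's inequality gives $\kappa\int(u_1-u_0)^2\le wX/\pi^2\le wX/9$. Since $\operatorname{Var}(u_0)=\ell J^2/12$, the triangle inequality yields

$$\frac{wJ^2}{36\ell}=\frac\kappa3\operatorname{Var}(u_0)\le\kappa\operatorname{Var}(\bar v)+\kappa Y+\frac{wX}9.$$

Combining these two displays,

$$H\ge\frac{\rho J^2}{36\ell}+\frac{\rho-5w}{36}X+\kappa Y. \tag{18}$$

Choose $u=u_1-(9w/\rho)(u_1-u_0)$, noting that $9w/\rho<1$. Then

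$$\frac\rho{36}\int(u')^2\le\frac{\rho J^2}{36\ell}+\frac{\rho-9w}{36}X,\qquad\frac\kappa2\int(u-\bar v)^2\le\kappa Y+\frac{wX}9.$$

The two bounds add up to the right side of (18), which proves (17).

For a root that is not long, $\rho=1$ and $\int(u')^2\ge J^2/\ell$. By (16), its subtree therefore contributes at least $J_I^2/(576\ell_I)$ to $\mathcal D(v)$.

**Step 4: bound the decay of the solution.** By (16), $\mathcal D$ is a nonnegative combination of squared differences $(v_i-v_j)^2$. Regard each mass as an edge to a node of potential zero. Minimizing over one variable preserves this form, by the star–mesh transformation.

Eliminate the interior examples of a root $I$ in this way. The remaining form is

$$J_I^2/R_I+M'v_{I^-}^2+M''v_{I^++1}^2,\qquad M',M''\ge0.$$

Testing with $v\equiv1$ gives $M'+M''\le2\ell_I$. If the root is not long, the endpoint values $(1,0)$ and Step 3 give

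$$\frac1{R_I}\ge\frac1{576\ell_I}-2\ell_I\ge\frac1{1152\ell_I}.$$

A long root has $R_I=12/\ell_I$. In both cases $R_I\le C\ell_I$.

We are left with a path on nodes $0,\dots,N$. Its resistances $R_n$ and masses $\tilde M_n$ sum to at most $C(\Phi+1)$. For the minimizer of Step 2, the potentials $u_n$ and currents $i_n$ satisfy

$$u_{n-1}=u_n+R_ni_n,\qquad i_n=i_{n+1}+\tilde M_nu_n,\qquad i_0=1,\quad i_{N+1}=0.$$

Solving backward shows that $u_n$ and $i_n$ are positive multiples of $u_N$ for $n\le N$. In particular $u_N>0$, and

$$1\le u_0+i_0\le u_N\prod_{n=1}^N(1+R_n)\prod_{n=0}^N(1+\tilde M_n)\le u_Ne^{C(\Phi+1)}.$$

The appended root has $R_N=12$ and $\tilde M_N=1$. Let $f_*$ be its feature and $k_*$ its owner. Using (15),

$$
\mu_{k_*}(x^\circ_{f_*})^2=12u_N^2\ge c\,e^{-C\varphi_T}. \tag{19}
$$

**Step 5: hide the features.** Give each block dimension $p$. For each feature, draw an independent vector $U_f\sim\mathcal N(0,\mathrm{Id}/p)$ in its owner's block. Let $U$ have these columns. With $\phi(r)=\frac12(|r|-\gamma)_+^2$, define

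$$F_U(\theta)=\sum_j\phi\big((AU^\top\theta-y)_j\big)+\tfrac12\|\theta\|_\mu^2.$$

We have $\Delta\le F_U(0)\le1/2$. As $p\to\infty$, $U^\top U\to\mathrm{Id}$ in probability. Since $\|A\|^2\le1/4$ and $\mu_k\le1/2$, condition (1) holds with probability tending to 1.

Also $|\phi'(r)-r|\le\gamma$, so $\|\nabla F_U(Ux^\circ)\|=O(\gamma)+o(1)$, with constants independent of $p$. By strong convexity, we can fix $\gamma>0$ so that, with probability tending to 1,

$$|\langle U_{f_*},\theta^\star\rangle|\ge\tfrac34|x^\circ_{f_*}|,\qquad\|U_{f_*}\|^2\le2. \tag{20}$$

A reply of party $k$ is $\mu_k\theta_k$ plus a combination of its vectors $U_f$. The coefficients depend only on $U^\top\theta$. Consider a modified run in which the reply to a request sent at tick $s$ omits every $U_f$ whose cell has $I^->s$. Count the output as a request at tick $T$.

Fix a feature $f$ with cell $I$. Its owner satisfies $s_k(I^+)<I^-$. Up to tick $I^+$, the modified run therefore depends on $U_f$ only through inner products with previously requested points. This remains true if embeddings are revealed immediately.

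Condition on the algorithm's coins and the other vectors. Apply Gram–Schmidt to the owner's blocks of the requested points. Each new direction is chosen before the coordinate of $U_f$ along it is observed, so these coordinates are independent $\mathcal N(0,1/p)$ variables. Because queries are bounded and there are finitely many features,

$$
\max_f\ \max_{\theta\text{ requested by tick }I^+}|\langle U_f,\theta\rangle|\longrightarrow0\quad\text{in probability}. \tag{21}
$$

Take a request at tick $s$ and an example $j>s$. Then $y_j=0$, and every feature involving $j$ has $I^+\ge s$. By (21), with probability tending to 1, all such residuals lie in $[-\gamma,\gamma]$, where $\phi'=0$. A feature with $I^->s$ involves only such examples. All omitted terms are then zero, and the modified run coincides with the true run.

Thus, with probability tending to 1, conditions (1) and (20) hold and $|\langle U_{f_*},\hat\theta\rangle|\le\frac14|x^\circ_{f_*}|$. On this event,

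$$F_U(\hat\theta)-F_U^\star\ge\tfrac12\|\hat\theta-\theta^\star\|_\mu^2\ge\tfrac1{16}\mu_{k_*}(x^\circ_{f_*})^2.$$

For large $p$, some fixed $U$ makes this event hold with probability at least $1/2$ over the algorithm's coins. Equation (19) completes the proof of Theorem 2. □
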